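\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs}
\usepackage[square]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\w}{{\bm w}}
\newcommand{\g}{{\bm g}}
\newcommand{\va}{{\bm a}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vs}{{\bm s}}
\newcommand{\vu}{{\bm u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

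\begin{document}

\title{One Inequality, Two Test Points: A Short Proof of Last-Iterate Rates for Parameter-Free Extragradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extragradient method is a basic tool for monotone variational inequalities. Shen and K{\i}l{\i}n\c{c}-Karzan recently stated an $o(1/\sqrt T)$ last-iterate rate for versions of it that need no Lipschitz constant. We give a short, self-contained analysis of these algorithms. The classical one-step inequality, tested at a solution, shows that the residuals are square-summable. The same inequality, tested at the current iterate, shows that they do not increase. One compactness argument then handles the line search. This proves their theorem for locally Lipschitz operators in full. Their companion statement, for the algorithm without line search, is false as stated: we give a one-dimensional Lipschitz counterexample that uses the stepsize rule of their experiments. We prove that statement when the growth factors of the stepsize have a finite product.
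\end{abstract}

\section{Introduction}

The optimality conditions of convex programs, zero-sum games and many equilibrium models are variational inequalities (VIs) with monotone operators. A user of a first-order method for such a problem seldom knows a Lipschitz constant of the operator, and a global one may not exist. The user also tends to keep the final iterate rather than an average. This motivates \emph{parameter-free} methods with \emph{last-iterate} guarantees.

\citet{SK} propose three such extragradient algorithms. For each of them they state that a computable residual of the $T$-th iterate is $o(1/\sqrt T)$. Their most general result, Proposition~2, uses backtracking and requires only local Lipschitz continuity. Their Proposition~1 omits the backtracking and assumes a global Lipschitz constant.

The hard part of a last-iterate analysis is to show that the residual does not increase, and this is usually done by a separate computation. In this paper, we obtain it by substituting the current iterate into the inequality that the classical convergence proof already uses.

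\subsection{Related work}

The extragradient (\texttt{EG}) method is due to \citet{Kor}, and \citet{Kho} equipped it with backtracking. Its classical analysis rests on the one-step inequality \eqref{eq:basic} below; see also \citet[Lemma~3.1]{Nem}. For unconstrained problems, an $O(1/\sqrt T)$ last-iterate rate was proved by \citet{GPDO} under an extra smoothness assumption, and by \citet{GLG} without it. \citet{COZ} settled the constrained case by finding a sum-of-squares certificate for the monotonicity of the tangent residual. \citet{TD} gave an elementary analysis for a wider class of inclusions, and \citet{Ant} obtained $o(1/\sqrt T)$ for the restricted gap.

Besides \citet{SK}, two recent papers are particularly close to ours. \citet{ULG} construct a Lyapunov function for \texttt{EG}. They prove a descent inequality and a Fej\'er inequality for it, and then compare it with the residuals. \citet{LTB} show that the regularized gap function of \citet{Fuk} is also a Lyapunov function, and relate the two. Both functions depend on the stepsize, which is constant in \citet[Section~2]{ULG} and \citet[Theorem~2.5]{LTB}; the latter paper also describes a line-search variant. We compare consecutive residuals directly, so we need no auxiliary function and no relation between consecutive stepsizes. Remark~\ref{rem:credit} records the overlap with these papers.

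The device of testing one inequality both at a solution and at the current iterate is borrowed from the analysis of the proximal gradient method \citep[Theorem~3.1]{BT}.

\subsection{Contribution and outline}

The algorithms, the residual and the rate statements are those of \citet{SK}. Our contributions concern the proofs.

\begin{enumerate}[(i)]
\item We derive the entire per-iteration analysis from one inequality at two test points.

\item We prove their Proposition~2, and its counterpart for standard backtracking, with no added hypothesis. A single compact set shows both that the line search ends and that the stepsizes stay away from zero. We do not need to show that backtracking eventually ceases, or to study ratios of stepsizes. Table~\ref{tab:compare} lists what is replaced.

\item We show that their Proposition~1 is false in its stated generality, and we prove a corrected version. The original proof contains an invalid inference, explained in Section~\ref{sec:global}. The same inference occurs in their Lemma~8, on which their Proposition~2 depends, so (ii) also closes a gap.
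\end{enumerate}

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This paper}\\
\midrule
Bound the residual by the drop in distance & Lemmas 4, 5 & \eqref{eq:basic} at $\vu=\z_*$\\
Show that the residual does not increase & Lemma 6 & \eqref{eq:basic} at $\vu=\z_t$\\
Control both line searches & Lemmas 7, 8, 10 & one compact set\\
\bottomrule
\end{tabular}
\caption{The lemmas of \citet{SK} and their replacements}
\label{tab:compare}
\end{table}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:analysis} proves a rate for general stepsizes and applies it to the algorithm without line search (Section~\ref{sec:global}) and to the two algorithms with line search (Section~\ref{sec:local}). Appendix~\ref{sec:counter} contains the counterexample, which the convergence proofs do not use.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\Proj_\cZ$ for the projection onto $\cZ$, and $\log$ for the natural logarithm. In stepsize rules $\theta/0=+\infty$, so that a vanishing Lipschitz estimate imposes no restriction. The lower bounds on the stepsize in \citet{SK} presuppose this reading.

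\section{Preliminaries}\label{sec:prelim}

\subsection{Variational inequalities}

Throughout, $\cZ\subset\R^d$ is closed and convex, and $F:\cZ\to\R^d$ is monotone: $\ip{F(\z)-F(\w)}{\z-\w}\ge0$ for $\z,\w\in\cZ$. As in \citet{SK}, the VI is taken to have a solution $\z_*\in\cZ$, meaning that $\ip{F(\z_*)}{\w-\z_*}\ge0$ for all $\w\in\cZ$. Monotonicity then gives
\begin{equation}\label{eq:minty}
\ip{F(\w)}{\w-\z_*}\ge0,\qquad\forall\w\in\cZ.
\end{equation}
We also use the optimality condition of a projection $\vp=\Proj_\cZ(\x)$:
\begin{equation}\label{eq:proj}
\ip{\x-\vp}{\vp-\vu}\ge0,\qquad\forall\vu\in\cZ.
\end{equation}

\subsection{Convergence metric}

Starting from $\z_0\in\cZ$, step $t\ge0$ of \texttt{EG} with stepsize $\eta_t>0$ is
\begin{equation}\label{eq:eg}
\w_t=\Proj_\cZ(\z_t-\eta_tF(\z_t)),\qquad
\z_{t+1}=\Proj_\cZ(\z_t-\eta_tF(\w_t)).
\end{equation}
If $\w_t=\z_t$, then $\z_t$ is a solution by \eqref{eq:proj} and the algorithms stop. The rates below concern runs that do not stop.

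\begin{definition}[Extragradient residual]
The residual at $\z_{t+1}$ is $\|\g_{t+1}\|$, where
\[
\g_{t+1}\coloneqq F(\z_{t+1})+\bm\xi_{t+1},\qquad
\bm\xi_{t+1}\coloneqq\frac{\z_t-\eta_tF(\w_t)-\z_{t+1}}{\eta_t}.
\]
\end{definition}

By \eqref{eq:proj}, $\bm\xi_t$ is normal to $\cZ$ at $\z_t$ for $t\ge1$. Thus $\|\g_t\|$ dominates the tangent residual, which is the least value of $\|F(\z_t)+\bm\xi\|$ over all such normals $\bm\xi$, and
\begin{equation}\label{eq:normal}
\ip{F(\z_t)}{\z_t-\vu}\le\ip{\g_t}{\z_t-\vu},\qquad\forall\vu\in\cZ.
\end{equation}

\section{Last-iterate analysis of the parameter-free algorithms}\label{sec:analysis}

Each algorithm takes step $0$ with an arbitrary $\eta_0>0$. Later stepsizes are chosen with the help of the estimates
\[
L_t\coloneqq\frac{\|F(\w_t)-F(\z_t)\|}{\|\w_t-\z_t\|},\qquad
\hat L_t\coloneqq\frac{\|F(\w_t)-F(\z_{t+1})\|}{\|\w_t-\z_{t+1}\|},
\]
where $\hat L_t=0$ if $\w_t=\z_{t+1}$. For $\sigma\in(0,1)$, call step $t$ \emph{$\sigma$-admissible} if
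\[
\eta_tL_t\le\sigma\qquad\text{and}\qquad\eta_t\hat L_t\le1.
\]
Put $D_t\coloneqq\|\z_t-\z_*\|^2$. The following lemma is all that we need to know about one step.

\begin{lemma}\label{lem:step}
If step $t\ge1$ is $\sigma$-admissible, then
\[
D_t-D_{t+1}\ge\frac{1-\sigma}{5}\,\eta_t^2\|\g_{t+1}\|^2
\qquad\text{and}\qquad
\|\g_{t+1}\|\le\|\g_t\|.
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and mark the index $t+1$ by a plus sign. Let $\va=\z-\w$, $\vb=\w-\z^+$ and $\vs=\va+\vb=\z-\z^+$. For $\vu\in\cZ$, applying \eqref{eq:proj} to the two projections in \eqref{eq:eg} gives
\begin{align*}
2\eta\ip{F(\z)}{\vb}&\le2\ip{\va}{\vb}=\|\vs\|^2-\|\va\|^2-\|\vb\|^2,\\
2\eta\ip{F(\w)}{\z^+-\vu}&\le2\ip{\vs}{\z^+-\vu}=\|\z-\vu\|^2-\|\z^+-\vu\|^2-\|\vs\|^2.
\end{align*}
Their sum is the classical inequality
\begin{equation}\label{eq:basic}
\|\z-\vu\|^2-\|\z^+-\vu\|^2\ge\|\va\|^2+\|\vb\|^2+2\eta\ip{F(\z)}{\vb}+2\eta\ip{F(\w)}{\z^+-\vu}.
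\end{equation}
The definition of $\g^+$ and the condition $\eta\hat L\le1$ read
\begin{equation}\label{eq:res}
\eta\g^+=\vs+\eta\bigl(F(\z^+)-F(\w)\bigr),\qquad\eta\|F(\z^+)-F(\w)\|\le\|\vb\|.
\end{equation}

\emph{Test at $\vu=\z_*$.} By \eqref{eq:minty}, $\ip{F(\w)}{\z^+-\z_*}\ge-\ip{F(\w)}{\vb}$. Hence
\begin{align*}
D-D^+&\ge\|\va\|^2+\|\vb\|^2+2\eta\ip{F(\z)-F(\w)}{\vb}\\
&\ge(1-\sigma)\bigl(\|\va\|^2+\|\vb\|^2\bigr)\ge\tfrac{1-\sigma}{5}\,\eta^2\|\g^+\|^2.
\end{align*}
The second inequality uses $\eta\|F(\z)-F(\w)\|\le\sigma\|\va\|$. The third uses Cauchy--Schwarz and the bound $\eta\|\g^+\|\le\|\va\|+2\|\vb\|$ from \eqref{eq:res}.

\emph{Test at $\vu=\z$.} We have
\begin{equation}\label{eq:chain}
\begin{aligned}
\eta^2\|\g^+\|^2&\le\|\vs\|^2+2\eta\ip{F(\z)-F(\w)}{\vs}+\|\vb\|^2\\
&\le2\eta\ip{F(\z)}{\va}-\|\va\|^2\\
&\le2\eta\ip{\g}{\va}-\|\va\|^2\le\eta^2\|\g\|^2.
\end{aligned}
\end{equation}
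For the first line, square \eqref{eq:res} and use monotonicity in the form $\ip{F(\z^+)}{\vs}\le\ip{F(\z)}{\vs}$. The second line is \eqref{eq:basic} at $\vu=\z$, since $\vb=\vs-\va$. The last line uses \eqref{eq:normal} at $\vu=\w$ and $\|\eta\g-\va\|^2\ge0$.
\end{proof}

\begin{remark}\label{rem:credit}
The intermediate quantities in \eqref{eq:chain} have appeared before. The first right-hand side is $\eta^2$ times the Lyapunov function of \citet{ULG}, who show in their Appendix~C that it bounds the residual. The algebra of the second line occurs inside the longer proof of their Theorem~2.2. The second right-hand side is $2\eta$ times the regularized gap, which \citet[Appendix~E]{LTB} compare with that Lyapunov function. Our simplification is to recognize the passage from one to the other as a case of \eqref{eq:basic}, and to place both between two consecutive residuals.
\end{remark}

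The rate follows by summing over the second half of the run, as in the usual proof of Olivier's theorem on monotone series.

\begin{lemma}\label{lem:rate}
Suppose that every step $t\ge t_0\ge1$ is $\sigma$-admissible and has $\eta_t\ge\underline\eta>0$. Then
\begin{equation}\label{eq:rate}
(T-k)\|\g_T\|^2\le\frac{5\,(D_k-D_T)}{(1-\sigma)\,\underline\eta^2},\qquad\forall\,T>k\ge t_0,
\end{equation}
and $\|\g_T\|=o(1/\sqrt T)$.
\end{lemma}

\begin{proof}
Sum the first inequality of Lemma~\ref{lem:step} over $k\le t<T$, and use the second to replace each $\|\g_{t+1}\|$ by $\|\g_T\|$. This gives \eqref{eq:rate}. The nonnegative sequence $(D_t)_{t\ge t_0}$ is non-increasing and so converges. With $k=\lfloor T/2\rfloor$, the right-hand side of \eqref{eq:rate} therefore tends to zero.
\end{proof}

\subsection{Lipschitz continuous $F$: no line search}\label{sec:global}

\begin{assumption}\label{as:global}
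$F$ is Lipschitz continuous on $\cZ$ with some constant $L>0$.
\end{assumption}

Fix $\theta\in(0,1)$ and growth factors $\lambda_t\ge1$ with $\lambda_t\to1$.

\begin{algo}[\texttt{PF-NE-EG}]\label{alg:plain}
For $t\ge1$, perform \eqref{eq:eg} with $\eta_t=\bar\eta_t$, where
\begin{equation}\label{eq:trial}
\bar\eta_t\coloneqq\min\bigl\{\lambda_{t-1}\eta_{t-1},\ \theta/L_{t-1},\ \theta/\hat L_{t-1}\bigr\}.
\end{equation}
\end{algo}

\citet[Proposition~1]{SK} assert the rate under Assumption~\ref{as:global} alone. Their proof infers $\liminf_t\eta_{t+1}/\eta_t\ge1$ from $\inf_t\eta_t>0$. This inference fails when $\prod_t\lambda_t=\infty$, because the stepsize can then climb slowly and fall abruptly infinitely often. Appendix~\ref{sec:counter} shows that the conclusion can fail as well. The version below covers every run for which the inferred property holds. Controlling the total growth of the stepsize is a familiar safeguard; see \citet{LY} and \citet[Lemma~3.1]{CLH}.

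\begin{proposition}\label{prop:global}
Under Assumption~\ref{as:global}, Algorithm~\ref{alg:plain} satisfies $\|\g_T\|=o(1/\sqrt T)$ whenever $\liminf_t\eta_{t+1}/\eta_t>\theta$. This condition always holds if $\prod_t\lambda_t<\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:trial}, we have $\eta_t\ge\min\{\eta_0,\theta/L\}$ and $\eta_t\max\{L_t,\hat L_t\}\le\theta\eta_t/\eta_{t+1}$. The last quantity is eventually at most some $\sigma<1$, so Lemma~\ref{lem:rate} applies. Also, $\eta_t/\prod_{j<t}\lambda_j$ is non-increasing. If the product is finite, then $\eta_t$ converges, its limit is positive, and $\eta_{t+1}/\eta_t\to1$.
\end{proof}

\subsection{Local Lipschitzness: backtracking line search}\label{sec:local}

We now turn to the main result, which needs neither a global constant nor an extra condition on the growth factors.

\begin{assumption}\label{as:local}
Every point of $\cZ$ has a neighborhood in $\cZ$ on which $F$ is Lipschitz continuous.
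\end{assumption}

Such an $F$ is Lipschitz on every compact subset of $\cZ$. Indeed, $F$ is bounded there, so pairs of points whose difference quotients tend to infinity would have a subsequence converging to a common point, contradicting the assumption at that point.

Fix a reduction factor $\rho\in(0,1)$.

\begin{algo}[Non-monotone backtracking]\label{alg:ada}
Let $\sigma=(1+\theta)/2$. For $t\ge1$, perform \eqref{eq:eg} with the first of the trial stepsizes $\bar\eta_t,\rho\bar\eta_t,\rho^2\bar\eta_t,\dots$ that makes the step $\sigma$-admissible.
\end{algo}

\begin{algo}[Standard backtracking]\label{alg:std}
Proceed in the same way, with $\sigma=\theta$ and with $\eta_{t-1}$ in place of $\bar\eta_t$.
\end{algo}

\begin{proposition}\label{prop:local}
Under Assumption~\ref{as:local}, every line search in Algorithms~\ref{alg:ada} and~\ref{alg:std} ends after finitely many trials, the stepsizes are bounded away from zero, and
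\[
\|F(\z_T)+\bm\xi_T\|=o(1/\sqrt T).
\]
\end{proposition}

\begin{proof}
Let $\cB=\{\z\in\cZ:\|\z-\z_*\|^2\le D_1\}$. The three points $\z,\w,\z^+$ of an \texttt{EG} step depend continuously on $(\z,\eta)\in\cB\times[0,1]$, so they stay in one compact subset of $\cZ$. Let $M\ge1$ be a Lipschitz constant of $F$ on that set.

Since $\theta\le\sigma$, every trial $\eta\le\theta/M$ from a point of $\cB$ is accepted. Thus if $\z_t\in\cB$, the line search ends, and $\z_{t+1}\in\cB$ by Lemma~\ref{lem:step}. By induction this holds for all $t\ge1$.

Moreover, $L_t,\hat L_t\le M$ for $t\ge1$: by the choice of $M$ if $\eta_t\le1$, and by admissibility if $\eta_t>1$. The next line search therefore starts at or above $\min\{\eta_t,\theta/M\}$, and it reduces only trials that exceed $\theta/M$. Hence $\eta_{t+1}\ge\min\{\eta_t,\rho\theta/M\}$. Now apply Lemma~\ref{lem:rate} with $t_0=1$ and $\underline\eta=\min\{\eta_1,\rho\theta/M\}$.
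\end{proof}

Taking $k=1$ in \eqref{eq:rate} gives an explicit bound for every $T\ge2$. The proof does not use $\lambda_t\to1$. It also applies word for word when the first trial is $\eta_{t-1}/\rho$, a variant that \citet{SK} run in their experiments but do not analyze.

\begin{remark}
Let $N_T$ be the number of trials rejected in steps $1,\dots,T$. Then $\underline\eta\le\eta_T\le\rho^{N_T}\eta_0\prod_{t<T}\lambda_t$, with $\lambda_t=1$ for Algorithm~\ref{alg:std}. So $N_T$ is bounded for Algorithm~\ref{alg:std}. For Algorithm~\ref{alg:ada} it is $o(T)$, and it is bounded if $\prod_t\lambda_t<\infty$. \citet[Lemma~8]{SK} assert boundedness for all $\lambda_t\to1$, using the inference discussed in Section~\ref{sec:global}. We neither claim nor need that assertion.
\end{remark}

\appendix

\section{A counterexample without line search}\label{sec:counter}

Here we show that Assumption~\ref{as:global} alone does not make Algorithm~\ref{alg:plain} converge. The stepsize grows while the iterates cross a region where $F$ is constant. At the edge of that region, one long step throws them back farther than before. The values of $\theta$ and $\lambda_t$ are those used in the experiments of \citet{SK}.

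\begin{proposition}\label{prop:counter}
Let $\cZ=\R$, $\theta=0.9$, $\lambda_t=1+1/\log(t+2)$, $z_0=0$ and $\eta_0=30$. There is a non-decreasing, $\frac52$-Lipschitz function $F:\R\to\R$ with a unique zero for which Algorithm~\ref{alg:plain} never stops and has residual $1$ at every $t\ge1$.
\end{proposition}

\begin{proof}
Set $F=1$ on $[0,\infty)$. We assign values at negative points as the algorithm visits them, and interpolate at the end. Call $t$ a \emph{return time} if
\[
z_t=0,\qquad h\coloneqq\eta_t\ge30,\qquad t+2\le h^2.
\]
Time $0$ is a return time. From each return time $t$ we construct another one, $t'$, with $h'\coloneqq\eta_{t'}\ge3h$, such that $-h$ is the only negative point visited in steps $t,\dots,t'-1$. In particular, each negative point visited is new, and we are free to choose the value of $F$ there.

\emph{The long step.} We have $w_t=-h$. Assign $F(-h)=1-\kappa h$, with $\kappa\in[1,2]$ to be chosen. Then
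\[
z_{t+1}=h(\kappa h-1)>0,\qquad L_t=\kappa,\qquad\hat L_t=1/h,\qquad\eta_{t+1}=\theta/\kappa.
\]

\emph{The way back.} Whenever $z_j\ge\eta_j$, we have $w_j=z_{j+1}=z_j-\eta_j$ and $L_j=\hat L_j=0$, so $\eta_{j+1}=\lambda_j\eta_j$. Starting at time $t+1$, a succession of $n$ such steps covers the distance $(\theta/\kappa)S_n$, where
\[
S_n\coloneqq\sum_{i=0}^{n-1}\prod_{j=1}^{i}\lambda_{t+j}
\]
does not depend on $\kappa$. The iterates therefore stay nonnegative and reach $0$ exactly at time $t'=t+1+n$, provided that
\[
S_n=\varphi(\kappa)\coloneqq\kappa h(\kappa h-1)/\theta.
\]
Since $1\le\lambda_j\le2$ for $j\ge1$, we have $S_n\ge n$ and $S_{n+1}\le3S_n$. Also $S_1=1<\varphi(1)$ and $\varphi(2)>4\varphi(1)$. Thus the first $S_n$ that reaches $\varphi(1)$ lies in $[\varphi(1),\varphi(2)]$, and the intermediate value theorem supplies $\kappa$.

\emph{The next return time.} From $n\le\varphi(2)<4.5h^2$ we get $t'+2\le6h^2$. Consequently,
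\[
h'\ge\sum_{j=t+1}^{t'-1}(\lambda_j-1)\eta_j
\ge\frac{z_{t+1}}{\log(6h^2)}
\ge\frac{h(h-1)}{\log(6h^2)}\ge3h.
\]
The last inequality holds because $h-1-3\log(6h^2)$ is positive at $h=30$ and increasing from there on. Hence $t'+2\le(h')^2$, and $t'$ is a return time.

\emph{The operator.} The points $-h$ tend to $-\infty$. Extend $F$ linearly between consecutive assigned points. The slope on $[-30,0]$ lies in $[1,2]$. On each later interval $[-h',-h]$ it is
\[
\frac{\kappa'h'-\kappa h}{h'-h}=\kappa'+\frac{(\kappa'-\kappa)h}{h'-h}\in\Bigl[\frac12,\frac52\Bigr],
\]
where $\kappa'$ is the value chosen at time $t'$. So $F$ is non-decreasing and $\frac52$-Lipschitz, and it has exactly one zero. Every $z_t$ is nonnegative, which gives $F(z_t)=1$ and $w_t\ne z_t$. As $\cZ=\R$, we have $\xi_t=0$, and the residual equals $1$.
\end{proof}

The choice $\eta_0=30$ is immaterial. Replacing $(F,\eta_0)$ by $(cF,\eta_0/c)$ with $c>0$ leaves the iterates unchanged, so there is a counterexample for every initial stepsize.

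\end{document}
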